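# Characterizing and Finding Hidden Small Treewidth in Semidefinite Programs with Low-Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Clique tree conversion speeds up semidefinite programs (SDPs) whose data have small treewidth, but a change of basis destroys this property. We determine which SDPs can be given small treewidth by reformulation, assuming linearly independent constraints and Slater's condition. The answer is a coordinate-free clique number $\omega_\star$, obtained by replacing index sets with subspaces. For rank-one constraints and any cost, the least treewidth of a convex reformulation valid for all right-hand sides lies between $\omega_\star/2-2$ and $\omega_\star(\omega_\star+1)$. The lower bound allows arbitrary convex sets and auxiliary variables, and also covers relaxations tighter than the SDP. For constraints of higher rank, the same bounds hold for reformulations that retain the matrix block on which each constraint acts. Given the constraints in factored form, a randomized algorithm in exact real arithmetic finds a conversion with blocks of order at most $8\omega_\star$. For bounded $\omega_\star$, this takes matrix multiplication time, after which an interior-point method gains $L$ digits in $O(n^{1.5}L)$ time.

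## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n$, and consider

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i\in[m]),\qquad X\succeq0. \tag{SDP}$$

The constraints are given as $A_i=R_i\Theta_iR_i^T$, where $R_i$ has $r_i=\operatorname{rank}A_i$ columns. We write $r=\max_i r_i$. All of the data may be dense.

**Assumption 1** *The $A_i$ are linearly independent, some feasible $X$ is positive definite, and $C-\sum_iy_iA_i\succ0$ for some $y$.*

Suppose that the sparsity graph of the data has a tree decomposition with bags of size at most $\omega$. Suppose also that each constraint is *decoupled*, that is, supported in one bag. Zhang and Lavaei [1] proved that the clique tree conversion of Fukuda et al. [2], after dualization, then yields $L$ digits in $O(\omega^{6.5}n^{1.5}L)$ time.

This hypothesis concerns the way the problem is written. Substituting $X=Y\tilde XY^T$ gives an equivalent problem whose sparsity graph is usually complete. In the other direction, some dense problems become sparse after a suitable transformation, as the Lovász theta problem does in [1]. We ask which SDPs have a reformulation of small treewidth, and how to find one from the data alone.

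### 1.1 Clique trees of subspaces

**Definition 1** A *clique tree* is a tree $T$ with subspaces $\mathcal J_t\subseteq\mathbb R^n$ at its nodes, called *bags*, such that:

1. (Spanning) The bags sum to $\mathbb R^n$.
2. (Running intersection) For each edge $st$, the sums of the bags on its two sides intersect in $\mathcal J_s\cap\mathcal J_t$.
3. (Cost cover) $C=\sum_tC_t$, where $C_t$ is symmetric with range in $\mathcal J_t$.
4. (Decoupling) The range of each $A_i$ lies in some bag.

Its *clique number* is $\max_t\dim\mathcal J_t$. We write $\omega_\star$ for the least possible clique number.

Coordinate subspaces recover the setting of [1]. Since $\omega_\star$ is invariant under congruence, we have $\omega_\star\le\omega$ whenever the hypothesis of [1] holds in some basis.

### 1.2 Convex models

We compare clique trees with a much larger class of reformulations. For symmetric matrices $Z=(Z_1,\dots,Z_m)$ of orders $r_1,\dots,r_m$, let

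$$v(Z)=\inf\{C\bullet X:\ X\succeq0,\ R_i^TXR_i=Z_i\ \text{for all }i\}.$$

Let $v_1(Z)$ be the same infimum restricted to $\operatorname{rank}X\le1$. For rank-one constraints, $Z$ is a rescaling of $b$. In that case $v$ is the value of (SDP), and $v_1$ is the value of the nonconvex problem that it relaxes.

**Definition 2** A *convex model* minimizes a linear function $c^T\xi$ of finitely many real variables, subject to constraints that each place a subvector of $\xi$ in a convex set. The entries of $Z$ are among the variables, and the infimum $\mu(Z)$ with these entries fixed satisfies

$$v(Z)\le\mu(Z)\le v_1(Z)\qquad\text{for all }Z.$$

The *treewidth* of the model is that of the graph joining two variables when they share a constraint or belong to the same $Z_i$. We write $d_\star$ for the least treewidth of a convex model.

Exact reformulations have $\mu=v$. There is no limit on the number of variables or on the complexity of the convex sets, and a model may depend on $C$ in any way.

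### 1.3 Main results

The first result says that clique trees capture every convex model of small treewidth.

**Theorem 1** *Under Assumption 1,*

$$\tfrac12\omega_\star-2\ \le\ d_\star\ <\ \omega_\star(\omega_\star+1).$$

*Proof* See Section 7. □

The second result finds a nearly optimal clique tree. Time is measured in exact real operations, including square roots and draws of random reals. Fix $\theta\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\theta)$ time.

**Theorem 2** *Under Assumption 1, there is an algorithm that, given $C$ and the factored constraints, computes with probability one a clique tree of clique number at most $8\omega_\star$ in*

$$\omega_\star^{O(1)}n^\theta+2^{O(\omega_\star)}n\ \text{ time}.$$

*From a well-centered starting point, an interior-point method reduces the optimality gap of the converted problem by a factor $10^{L}$ in*

$$O(\omega_\star^{6.5}n^{1.5}L)\text{ time and }O(\omega_\star^4n)\text{ memory}.$$

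*A corresponding factored solution of (SDP) is recovered in $O(\omega_\star^3n+\omega_\star n^2)$ time.*

*Proof* See Section 6. □

Thus, if a convex model of bounded treewidth merely exists, a bounded number of dense matrix operations makes every later iteration cost linear time. A standard dense interior-point method needs such operations in each of its $O(\sqrt nL)$ iterations. At a logarithmic loss, the conversion can be an ordinary change of basis.

**Corollary 1** *Within the same preprocessing time, one can compute an invertible $Y$ such that the data $Y^TCY$ and $Y^TA_iY$ are decoupled with respect to an ordinary tree decomposition with bags of size $O(\omega_\star\log 2n)$.*

Both theorems rest on a formula for $\omega_\star$. For $I\subseteq[m]$, let $\bar I$ be its complement and let $R_I=[R_i]_{i\in I}$. Define the *cut rank*

$$\rho(I)=\operatorname{rank}\begin{bmatrix}C&R_{\bar I}\\R_I^T&0\end{bmatrix}-n. \tag{1}$$

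A *hierarchy* is a rooted binary tree with leaf set $[m]$. Its *width* is $\max_t\rho(I_t)$, where $I_t$ is the set of leaves below $t$. The least width, denoted $\beta$, is the branch-width of $\rho$.

**Proposition 1** *Under Assumption 1, $\max\{r,\beta\}\le\omega_\star\le\max\{r,2\beta\}$.*

*Proof* See Sections 3.2 and 5. □

### 1.4 Related work

*Conversion methods.* Zhang [3] extended the guarantee of [1] to chordal conversion, using a graph in which each constraint forms a clique. Gu and Song [4] obtained nearly linear total time. These results use the given coordinates. Fukuda et al. [2, Section 6] proposed congruences as a way to create sparsity, and Tang and Toh [5] gave a systematic conversion for sparse plus low-rank data. Block-diagonalization [6] finds hidden blocks that do not overlap. We know of no earlier algorithm with a guarantee relative to the best basis for overlapping blocks.

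*Rank-based widths.* For diagonal constraints, $\beta$ is the rank-width of $C$ over $\mathbb R$. Wu [7] recently used this parameter to study Burer–Monteiro landscapes. Matroid parameters play a similar coordinate-free role in integer programming [8]. The nested subspaces of Section 5 resemble those used for hierarchically semiseparable matrices [9].

*Finding decompositions.* The splitting rule in Section 6 is that of Oum and Seymour [10]. We replace its submodular minimizations by small rank tests on one random inverse. The rank formula behind this step is known from decentralized control [11]. Separators have also been read from an inverse in Gaussian graphical models [12].

*Lower bounds.* Faenza, Muñoz and Pokutta [13] prove worst-case limits on treewidth-based optimization, whereas Theorem 1 applies to each instance. Using a mixed Hessian to bound the number of real quantities crossing a cut is an idea of Abelson [14]. His argument assumes smooth messages, which a convex model need not provide.

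## 2 Applications

**Diagonal constraints.** For the constraints $X[i,i]=b_i>0$, formula (1) gives $\rho(I)=\operatorname{rank}C[I,\bar I]$. Sparse costs of small treewidth have small cut ranks. So do their inverses, by Lemma 1 below with $D=0$, and their low-rank perturbations.

**MAXCUT.** Let $C$ be the adjacency matrix of a graph, again with diagonal constraints.

**Corollary 2** *The MAXCUT relaxations of a class of graphs, with the diagonal of $X$ as parameter, have convex models of bounded treewidth if and only if the class has bounded clique-width.*

*Proof* A binary matrix of rank $k$ over $\mathbb F_2$ has real rank between $k$ and $2^k$. Hence $\beta$ is bounded exactly when rank-width is, which is exactly when clique-width is [10]. Apply Proposition 1 and Theorem 1. □

**Rank-one constraints.** The support of a rank-one symmetric matrix is a clique, so such constraints are decoupled in every tree decomposition of the sparsity graph. Corollary 1 therefore approximates, within a factor $O(\log 2n)$, the least bag size for the sparsity graph over all congruences.

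## 3 Preliminaries

### 3.1 Cut ranks and the inverse

Let $R=R_{[m]}$, which has $N=\sum_ir_i$ columns. For $D=\operatorname{diag}(D_1,\dots,D_m)$ with arbitrary square blocks of orders $r_i$, put

$$S=C+RDR^T,\qquad \Gamma=R^TS^{-1}R$$

whenever $S$ is invertible. By Assumption 1, $S\succ0$ for some symmetric $D$. We write $\Gamma[I_1,I_2]=R_{I_1}^TS^{-1}R_{I_2}$.

**Lemma 1** *If $S$ is invertible, then $\rho(I)=\operatorname{rank}\Gamma[I,\bar I]$. Moreover $\rho\ge0$, $\rho(\emptyset)=0$, $\rho(\{i\})\le r_i$, $\rho(I)=\rho(\bar I)$, and*

$$\rho(I\cap I')+\rho(I\cup I')\le\rho(I)+\rho(I').$$

*Proof* Taking a Schur complement gives

$$\operatorname{rank}\Gamma[I_1,I_2]=\operatorname{rank}\begin{bmatrix}S&R_{I_2}\\R_{I_1}^T&0\end{bmatrix}-n. \tag{2}$$

Take $I_1=I$ and $I_2=\bar I$. Row operations remove the terms $R_iD_iR_i^T$ with $i\in I$ from $S$, and column operations remove the others. This leaves (1). Transposing (1) gives symmetry. The last assertion is the standard submodular inequality for ranks of submatrices [10], and the others are immediate. □

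### 3.2 From clique trees to hierarchies

Suppose that each constraint is assigned to a node of a tree $T$. Root $T$, attach the constraints as new leaves, and combine the branches at each node two at a time. After discarding empty and repeated sets, we get a hierarchy with the following property.

> (H) For each set $I$ of the hierarchy there is a node $t$ of $T$ such that every component of $T-t$ has all of its constraints in $I$ or all in $\bar I$.

**Lemma 2** *We have $\max\{r,\beta\}\le\omega_\star$, $m\le\omega_\star n$ and $N\le\omega_\star^2n$.*

*Proof* Take an optimal clique tree, and assign each constraint to a bag containing its range. Clearly $r\le\omega_\star$.

Let $I$ and $t$ be as in (H). Let $\mathcal A$ be the sum of $\mathcal J_t$ and the bags in the components on the side of $I$. Let $\mathcal B$ be the sum of $\mathcal J_t$ and the remaining bags. By running intersection, the sums over the different components are independent modulo $\mathcal J_t$. Hence $\mathcal A\cap\mathcal B=\mathcal J_t$.

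Cost cover and decoupling give $S\mathcal A^\perp\subseteq\mathcal B$. Thus $S^{-1}\mathcal B$ contains $\mathcal A^\perp$, on which $R_I^T$ vanishes. It follows that

$$\rho(I)\le\dim(R_I^TS^{-1}\mathcal B)\le\dim\mathcal B-\dim\mathcal A^\perp=\dim\mathcal J_t.$$

For the last two bounds, add the bags from the root downward. A bag that adds $e$ dimensions meets its parent in codimension $e$. It therefore adds at most $\omega_\star e$ dimensions to the span of the symmetric matrices supported in bags. This span contains the independent matrices $A_i$, so $m\le\omega_\star n$ and $N\le rm\le\omega_\star^2n$. □

### 3.3 Reduction to spanning constraints

When constructing clique trees, we may assume that $\operatorname{rank}R=n$. Otherwise, choose coordinates in which $R=\left[\begin{smallmatrix}R'\\0\end{smallmatrix}\right]$ with $R'$ of full row rank. The trailing block of $C$ is positive definite by Assumption 1. A further congruence fixes $R$ and makes $C$ the direct sum of its Schur complement and a positive diagonal matrix.

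Deleting the diagonal part changes neither $\rho$ nor $r$. A clique tree for the smaller problem extends by one-dimensional bags. These steps take $\omega_\star^{O(1)}n^\theta$ time, since elimination and inversion reduce to matrix multiplication [15].

## 4 Clique tree conversion over subspaces

Take a rooted clique tree of clique number $\omega$. Working downward, merge each bag into its parent if it is contained in the parent. Every remaining nonroot bag adds a dimension, so there are at most $n+1$ bags.

Let $P_t$ be a basis matrix for $\mathcal J_t$. Write $C_t=P_t\hat C_tP_t^T$ and $A_i=P_{t(i)}\hat A_iP_{t(i)}^T$. For a node $t$ with parent $p$, let $P_tE_t=P_pE_t'$ be a basis of $\mathcal J_t\cap\mathcal J_p$. The converted problem is

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_t\hat C_t\bullet X_t\\ \text{subject to}\quad&\hat A_i\bullet X_{t(i)}=b_i,\qquad E_t^TX_tE_t=E_t'^TX_pE_t',\qquad X_t\succeq0.\end{aligned}\tag{CTC}$$

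Its equivalence with (SDP) follows from a subspace form of the completion theorem of Grone et al. [16].

**Lemma 3** *Matrices $X_t\succeq0$ satisfy the overlap equations in (CTC) if and only if $X_t=P_t^TXP_t$ for some $X\succeq0$. One may take $X=\Phi^T\Phi$ with $\Phi\in\mathbb R^{\omega\times n}$.*

*Proof* Matrices of this form clearly satisfy the equations. Conversely, define $\Phi$ on one bag at a time, from the root downward. Factor $X_t=K_t^TK_t$, where $K_t$ has $\omega$ rows, and set $\Phi P_t=K_t$ at the root.

At any other node, $K_tE_t$ and $\Phi P_pE_t'$ have the same Gram matrix. Hence an orthogonal $Q_t$ maps the first to the second. Set $\Phi P_t=Q_tK_t$. This is consistent because $\mathcal J_t$ meets the sum of the earlier bags exactly in $\mathcal J_t\cap\mathcal J_p$. □

The proof determines $\Phi$ on a fixed basis of $\mathbb R^n$ in $O(\omega^3n)$ time. Applying the precomputed inverse of that basis costs $O(\omega n^2)$.

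**Lemma 4** *From a well-centered point, the barrier method gains $L$ digits on (CTC) in $O(\omega^{6.5}n^{1.5}L)$ time and $O(\omega^4n)$ memory.*

*Proof* By Assumption 1 and Lemma 3, (CTC) is strictly feasible and has bounded sublevel sets. Its barrier parameter is $O(\omega n)$, so $O(\sqrt{\omega n}\,L)$ Newton steps suffice [17].

Each step minimizes a sum of strictly convex quadratics, one per node, under linear equations at the nodes and edges. Each node and edge has $O(\omega^2)$ variables and equations, by the independence of the $A_i$. Eliminating a leaf passes to its parent a convex quadratic on an affine subspace. Computing and absorbing this message takes $O(\omega^6)$ time and $O(\omega^4)$ memory. Back substitution gives the step. □

Problem (CTC) has the same block pattern as the converted problem in [1], so the dualization used there also applies.

## 5 From hierarchies to clique trees

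**Lemma 5** *A hierarchy of width $k$ yields a clique tree of clique number at most $\omega=\max\{r,2k\}$. Given any $D$ with $S$ invertible, the tree and the data of (CTC) can be computed in $\omega^{O(1)}n^\theta$ time.*

*Proof* Assume that $\operatorname{rank}R=n$. For each node $t$ of the hierarchy, define

$$\mathcal A_t=\operatorname{range}R_{I_t},\qquad \mathcal U_t=\{u:\ R_{\bar I_t}^Tu=0,\ Cu\in\mathcal A_t\},\qquad \mathcal O_t=\mathcal A_t\cap\mathcal U_t^\perp.$$

Both $\mathcal A_t$ and $\mathcal U_t$ grow toward the root, where they equal $\mathbb R^n$. If $s$ and $t$ are incomparable, then $\mathcal A_s\perp\mathcal U_t$.

When $R_{\bar I_t}^Tu=0$, we have $(S-C)u\in\mathcal A_t$. Therefore $\mathcal U_t$ is the kernel of $R_{\bar I_t}^T$ on $S^{-1}\mathcal A_t$. Since $R$ has rank $n$, we also have $\mathcal U_t\cap\mathcal A_t^\perp=0$. With Lemma 1, these facts give

$$\dim\mathcal O_t=\dim\mathcal A_t-\dim\mathcal U_t=\rho(I_t). \tag{3}$$

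*Bags.* Let $\mathcal U_t^-$ be the sum of $\mathcal U_s$ over the children $s$ of $t$, and set

$$\mathcal J_t=\mathcal A_t\cap(\mathcal U_t^-)^\perp.$$

At leaf $i$ this is the range of $R_i$, which gives spanning and decoupling.

Suppose that $t$ has children $a,b$. Write $f\in\mathcal A_t$ as $f_a+f_b$ with $f_a\in\mathcal A_a$ and $f_b\in\mathcal A_b$. Then $f\perp\mathcal U_a$ exactly when $f_a\perp\mathcal U_a$, and likewise for $b$. Thus $\mathcal J_t=\mathcal O_a+\mathcal O_b$, which has dimension at most $2k$ by (3).

Bags in the subtree of $t$ lie in $\mathcal A_t$, and all other bags lie in $\mathcal U_t^\perp$. The two sums therefore meet inside $\mathcal O_t$. This space lies in both $\mathcal J_t$ and the parent bag, which proves running intersection.

*Cost cover.* We have

$$\mathcal U_t\cap\mathcal J_t^\perp=\mathcal U_t\cap(\mathcal A_t^\perp+\mathcal U_t^-)=\mathcal U_t^-. \tag{4}$$

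Let $Y_t$ be a basis matrix for a complement of $\mathcal U_t^-$ in $\mathcal U_t$. By (4), there is $F_t$ with columns in $\mathcal J_t$ such that $F_t^TY_t$ is the identity. Working upward, define

$$M_t=C-\sum_{s\text{ strictly below }t}C_s,\qquad C_t=M_tY_tF_t^T+F_tY_t^TM_t-F_t(Y_t^TM_tY_t)F_t^T.$$

We show by induction that $C_t$ has range in $\mathcal J_t$ and that $M_t-C_t$ vanishes on $\mathcal U_t$.

For a child $a$, the matrix $M_a-C_a$ vanishes on $\mathcal U_a$. So does every $C_s$ in the subtree of the other child. Hence $M_t\mathcal U_t^-=0$, and by symmetry the range of $M_t$ is orthogonal to $\mathcal U_t^-$. Also $M_t\mathcal U_t\subseteq\mathcal A_t$. The columns of $M_tY_t$, and hence those of $C_t$, therefore lie in $\mathcal J_t$.

Finally, $C_tY_t=M_tY_t$ and $C_t\mathcal U_t^-=0$, which completes the induction. At the root we obtain $C=\sum_tC_t$.

*Computation.* Form $S^{-1}R$ and $\Gamma$. We maintain a complement $\mathcal W_t$ of $\mathcal U_t$ in $S^{-1}\mathcal A_t$. It has dimension at most $k$ by (3).

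Let $\mathcal V_t=S^{-1}\mathcal A_t$ at a leaf, and $\mathcal V_t=\mathcal W_a+\mathcal W_b$ otherwise. Then $S^{-1}\mathcal A_t=\mathcal U_t^-+\mathcal V_t$. If $\mathcal N_t$ is the kernel of $R_{\bar I_t}^T$ on $\mathcal V_t$, it follows that $\mathcal U_t=\mathcal U_t^-+\mathcal N_t$. We can therefore take:

- $\mathcal W_t$ to be a complement of $\mathcal N_t$ in $\mathcal V_t$;
- $\mathcal O_t=\mathcal J_t\cap\mathcal N_t^\perp$;
- $Y_t$ to span a complement of $\mathcal N_t\cap\mathcal J_t^\perp$ in $\mathcal N_t$.

All of these spaces have dimension at most $\omega$. If each basis vector $u$ of $\mathcal V_t$ is stored together with $R^Tu$, a node costs $\omega^{O(1)}(n+N)$ time.

For siblings, $\mathcal U_a\cap\mathcal U_b\subseteq\mathcal U_a\cap\mathcal A_a^\perp=0$. Hence $Y=[Y_t]_t$ is a basis of $\mathbb R^n$. Compute $CY$ and all products $P_s^TY$ by two matrix multiplications. The matrix

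$$M_tY_t=CY_t-\sum_{s\text{ strictly below }t}P_s\hat C_s(P_s^TY_t)$$

has columns in the range of $P_t$. It is thus determined by any $\dim\mathcal J_t$ rows on which $P_t$ is invertible. Evaluating only those rows gives $\hat C_t$, at a cost of $\omega^{O(1)}$ per pair $(s,t)$.

There are $2m-1$ nodes, and $\omega_\star\le\omega$. Lemma 2 now gives the stated time. □

Lemmas 2 and 5 prove Proposition 1.

## 6 Finding a hierarchy from one inverse

### 6.1 Minimum cuts as small ranks

For a random $D$, small submatrices of $\Gamma$ determine minimum cuts among all $m$ constraints.

**Lemma 6** *Draw the entries of the blocks $D_i$ independently from a distribution with a density. With probability one, $S$ is invertible and, for all disjoint $I_1,I_2\subseteq[m]$,*

$$\operatorname{rank}\Gamma[I_1,I_2]=\min\{\rho(I):I_1\subseteq I\subseteq\bar I_2\}. \tag{5}$$

*Moreover, the minimum is attained by*

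$$I^*=\{i\notin I_2:\ \operatorname{rank}\Gamma[I_1\cup\{i\},I_2]=\operatorname{rank}\Gamma[I_1,I_2]\}. \tag{6}$$

*Proof* A polynomial matrix attains its maximum rank almost surely, so $S$ is invertible. For any conformable matrices,

$$\max_\Delta\operatorname{rank}(K+U\Delta V^T)=\min\left\{\operatorname{rank}\begin{bmatrix}K&U\end{bmatrix},\ \operatorname{rank}\begin{bmatrix}K\\V^T\end{bmatrix}\right\}.$$

The upper bound is clear. Suppose that $K+U\Delta V^T$ has smaller rank than both bordered matrices. Then some column of $U$ is outside its column space, and some row of $V^T$ is outside its row space. Changing the corresponding entry of $\Delta$ raises the rank.

Apply this identity to (2), one block $D_i$ at a time, with the other blocks generic. Each step deletes $R_iD_iR_i^T$ and appends either the columns $R_i$ or the rows $R_i^T$. For $i\in I_2$ it is best to append the columns, since they are already present. For $i\in I_1$ it is best to append the rows. The resulting minimum is (5).

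The rows of each block $i\in I^*$, restricted to the columns of $I_2$, lie in the row space of $\Gamma[I_1,I_2]$. Hence $\Gamma[I^*,I_2]$ has the same rank as $\Gamma[I_1,I_2]$. Applying (5) to $(I^*,I_2)$ gives a minimizer $I\supseteq I^*$. Every $i\in I$ passes the test in (6), so $I=I^*$. □

### 6.2 The splitting algorithm

**Algorithm 1** Hierarchy from a random inverse

**Input.** The matrix $\Gamma$ of Lemma 6 and an integer $k\ge r$.
**Output.** A hierarchy of width at most $4k$, or failure.
**Algorithm.** Starting from $[m]$, recursively split every set $B$ with $|B|\ge2$.

1. (Small boundary) If $\rho(B)\le3k$, split off one element. Otherwise perform Steps 2–4.
2. (Weights) Take a row basis of $\Gamma[\bar B,B]$. Let $w(i)$ count the basis rows in block $i$.
3. (Search) Find a partition $(I_1,I_2)$ of the support of $w$ with $w(I_1),w(I_2)>k$ and $\operatorname{rank}\Gamma[I_1,I_2]\le k$. Fail if none exists.
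4. (Split) Compute $I^*$ by (6), and split $B$ into $B\cap I^*$ and $B\setminus I^*$.

**Lemma 7** *Algorithm 1 is correct, does not fail if $k\ge\beta$, and takes $2^{O(k)}m+k^{O(1)}mN$ time.*

*Proof* Step 1 produces cut ranks at most $3k+r\le4k$, by Lemma 1.

In Step 4, the basis rows are independent on the columns of $B$. Hence $\rho(\bar B\cap I^*)\ge w(I_1)>k\ge\rho(I^*)$. Submodularity gives

$$\rho(B\setminus I^*)=\rho(\bar B\cup I^*)\le\rho(\bar B)+\rho(I^*)-\rho(\bar B\cap I^*)<\rho(B).$$

The same argument with the complement of $I^*$ gives $\rho(B\cap I^*)<\rho(B)$. Neither part equals $B$, so both are nonempty, and the bound $4k$ is preserved.

Now suppose that a hierarchy of width at most $k$ exists. In Step 3, the total weight exceeds $3k$ and each leaf has weight at most $r\le k$. A lowest node $t$ with $w(I_t)>k$ thus has $w(I_t)\le2k$. The cut $(I_t,\bar I_t)$ induces a partition that passes Step 3.

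Step 3 makes at most $2^{4k}$ rank tests, and Step 4 makes at most $m$. Each test involves a matrix of order $O(k^2)$.

It remains to maintain the row bases. Row bases of $\Gamma[I_1,I_2]$ and $\Gamma[I_2,I_1]$ select row bases for the two off-diagonal blocks of the cut $I^*$, since all four ranks agree. Together with the basis for $B$, these supply at most $5k$ rows spanning the cut matrix of each child. In Step 1, use the rows of the removed block instead. Extracting a basis costs $O(k^2N)$, and there are at most $m-1$ splits. □

*Proof (Theorem 2)* Apply Section 3.3, draw $D$, and form $\Gamma$. Run Algorithm 1 for $k=r,r+1,\dots$ until it succeeds. By Lemmas 2 and 7, it does so with $k\le\omega_\star$. Lemma 5 gives clique number at most $8\omega_\star$, and the preprocessing time follows from Lemmas 2, 5 and 7. Section 4 gives the solution and recovery costs. □

*Proof (Corollary 1)* We first balance the computed hierarchy by the standard method. View it as a tree of maximum degree three, and split it recursively into connected pieces by deleting edges.

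A piece with at most three boundary edges is split so that each part has at most three quarters of its nodes. A piece with four boundary edges is split at an edge separating two of them from the other two. Each part then has three boundary edges.

The recursion has depth $O(\log 2m)$. The leaves outside a piece form the union of at most four sides of original cuts. By Lemma 1, the leaf sets of the pieces give a hierarchy of width $O(\omega_\star)$.

Apply Lemma 5 to this hierarchy, and take its basis $Y$. For incomparable $s$ and $t$, we have $Y_s^TCY_t=0$, because $C\mathcal U_t\subseteq\mathcal A_t\perp\mathcal U_s$. Also $R_i^TY_t=0$ unless $i\in I_t$. Let the bag at $t$ index the columns of all $Y_s$ on the path from $t$ to the root. These bags form the required tree decomposition, since each $Y_s$ has $O(\omega_\star)$ columns. □

## 7 Lower bound for convex models

### 7.1 Shared variables and mixed derivatives

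If two solutions of a model agree on a separator, their parts on either side can be exchanged. We use this to bound the mixed Hessian of the optimal value.

**Lemma 8** *Let $\mathcal X$ be a convex set whose coordinates are divided into left, right, and $s$ shared coordinates. Suppose that whenever two points of $\mathcal X$ agree on the shared coordinates, exchanging their right coordinates gives two points of $\mathcal X$. Let $\xi'$ be a subvector of left or shared coordinates, and $\xi''$ one of right or shared coordinates. If*

$$h(y',y'')=\inf_{\xi\in\mathcal X}\ \big(c^T\xi+y'^T\xi'+y''^T\xi''\big)$$

*is finite and twice continuously differentiable near zero, then $H=\partial^2h/\partial y'\partial y''$ has rank at most $s$ at zero.*

*Proof* Suppose that $H$ has rank $q>s$, with reduced singular value decomposition $U\Lambda V^T$. For unit vectors $e\in\mathbb R^q$, set

$$y(e)=\delta(Ue,-Ve),\qquad \tilde y(e)=\delta(Ue,Ve).$$

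Taylor's theorem gives, uniformly in $e$,

$$h(\tilde y(e))+h(-\tilde y(e))-h(y(e))-h(-y(e))=4\delta^2e^T\Lambda e+o(\delta^2). \tag{7}$$

Fix $\delta,\eta>0$ so that (7) is at least $3\eta$ for every $e$.

For each $e$, choose a point of $\mathcal X$ whose objective at $y(e)$ is less than $h(y(e))+\eta$. The same point works for all nearby $e$. By compactness, convexity and a partition of unity, there is a continuous map $e\mapsto\xi(e)\in\mathcal X$ with this property.

Since $s\le q-1$, the Borsuk–Ulam theorem gives an $e$ for which $\xi(e)$ and $\xi(-e)$ agree on the shared coordinates. Exchange their right coordinates, and evaluate the two new points at $\tilde y(e)$ and $-\tilde y(e)$, respectively. The sum of the two objectives is unchanged. Hence the left side of (7) is at most $2\eta$, a contradiction. □

### 7.2 Application to semidefinite programs

*Proof (Theorem 1)* For the upper bound, take (CTC) for an optimal clique tree. Replace its $i$-th constraint by the linear equations expressing $Z_i$ in terms of $X_{t(i)}$. Lemma 3 gives $\mu=v$. The variable groups $(X_t,X_p)$ and $(X_{t(i)},Z_i)$ give a tree decomposition with bags of at most $\omega_\star(\omega_\star+1)$ variables.

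For the lower bound, take any convex model of treewidth $d$, with a tree decomposition $T$ of that width. The entries of each $Z_i$ form a clique, so they lie in a common bag. In particular, $r\le d+1$. Assign $i$ to that bag and form a hierarchy $\mathcal H$ satisfying (H). By Proposition 1, it suffices to prove that $\beta\le d+2$.

*Connected classes.* Let $\mathcal D$ be the set of symmetric block-diagonal $D$ with $S\succ0$. It is nonempty, open and convex. Denote the columns of $R$ by $f_1,\dots,f_N$, so that $\Gamma_{ab}=f_a^TS^{-1}f_b$ is a rational function on $\mathcal D$. Write $a\sim b$ if this function is not identically zero.

The relation is reflexive and symmetric. It is transitive because

$$\partial\Gamma_{ab}/\partial D_{jj}=-\Gamma_{aj}\Gamma_{jb}. \tag{8}$$

Distinct columns $a,b$ of the same block are related. Indeed, the derivative of $\Gamma_{ab}$ in the variable $D_{ab}=D_{ba}$ is $-\Gamma_{aa}\Gamma_{bb}-\Gamma_{ab}^2<0$.

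The constraints therefore split into classes, and $\Gamma$ vanishes between different classes. By Lemma 1, a union of classes has cut rank zero. For a class $K$ and any $I\subseteq[m]$,

$$\rho(I\cap K)=\operatorname{rank}\Gamma[I\cap K,\ K\setminus I]. \tag{9}$$

*A smooth value function.* Fix a class $K$ and one of its columns $f_o$. Choose $D_0\in\mathcal D$ at which all entries of $\Gamma$ within $K$ are nonzero. Put $D=D_0+\operatorname{diag}(y)$, where $y$ is small and supported on the columns of $K$. Regarding $Z$ as a block-diagonal matrix, let

$$h(y)=\inf\{c^T\xi+D\bullet Z:\ \xi\text{ is feasible for the model},\ Z_{oo}=1\}.$$

Since $v\le\mu\le v_1$, this value lies between

$$\inf\{S\bullet X:\ X\succeq0,\ f_o^TXf_o=1\}$$

and the same infimum over rank-one $X$. Both equal $1/\Gamma_{oo}$. Indeed, $S\succeq f_of_o^T/\Gamma_{oo}$, and equality in the resulting bound holds at $X=xx^T$ with $x=S^{-1}f_o/\Gamma_{oo}$. Thus $h=1/\Gamma_{oo}$, and (8) gives

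$$\frac{\partial^2h}{\partial y_a\partial y_b}=-\frac{2\,\Gamma_{oa}\Gamma_{ob}}{\Gamma_{oo}^2}\left(\Gamma_{ab}-\frac{\Gamma_{ao}\Gamma_{ob}}{\Gamma_{oo}}\right). \tag{10}$$

*Bounding each cut.* Let $I$ be a set of $\mathcal H$, with $t$ as in (H). Call the variables in bag $t$ shared; there are at most $d+1$ of them. Every other variable occurs in just one component of $T-t$. Call it left if that component is on the side of $I$, and right otherwise.

No constraint of the model contains both a left and a right variable, and neither does $Z_{oo}=1$. Lemma 8 therefore applies, with $\xi'$ and $\xi''$ the diagonal entries of $Z$ in the blocks $I\cap K$ and $K\setminus I$.

By (10), the mixed Hessian is obtained from the matrix in (9) by a rank-one correction and nonzero row and column scalings. Hence

$$\rho(I\cap K)\le(d+1)+1.$$

Restrict $\mathcal H$ to each class, and join the resulting hierarchies in any binary order. The new sets are unions of classes and have cut rank zero. Therefore $\beta\le d+2$, and $\omega_\star\le2d+4$. □

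## 8 Conclusion

Under the standard nondegeneracy assumptions, a family of SDPs has convex models of bounded treewidth exactly when it has clique trees with bounded subspace bags. Such trees can be found from a single random inverse in matrix multiplication time. For rank-one constraints, clique tree conversion over subspaces is thus as general, up to a quadratic change in width, as any convex reformulation valid for all right-hand sides.

The results have three limits. The algorithm uses exact rank tests, and we have not analyzed its numerical stability. For constraints of higher rank, the lower bound concerns models that retain the whole block $R_i^TXR_i$. Finally, the constraints are taken as given: one constraint of large rank makes $\omega_\star$ large, and we do not search over linear combinations of the constraints.
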